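# Average-Reward Reinforcement Learning in Metric Spaces: A Minimax Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization along a single trajectory of an average-reward Markov decision process whose state-action space carries a metric. We propose Bisect-RTDP, a model-based algorithm that searches for the optimal gain by bisection and performs one optimistic backup per step. For large $T$, its regret is $\widetilde O\big((HL^d)^{\frac1{d+2}}T^{\frac{d+1}{d+2}}\big)$, where $d$ is the dimension of the space, $H$ bounds the span of the bias and $L$ is a Lipschitz constant. We also prove a matching lower bound. This determines the minimax regret for the problem of Ortner and Ryabko (2012), for which the known rate was $T^{\frac{2d+1}{2d+2}}$. The algorithm needs no ergodicity, covers deterministic dynamics with a Lipschitz bias, and adapts to the zooming dimension.

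## 1. Introduction

Many reinforcement learning (RL) tasks never reset. The agent follows one trajectory of an unknown Markov decision process (MDP), and its *regret* compares the rewards it collects with the best long-run average reward. For $S$ states and $A$ actions, the minimax regret after $T$ steps is of order $\sqrt{HSAT}$ up to logarithms, where $H$ is the span of the optimal bias function (Jaksch et al., 2010; Zhang and Ji, 2019; Boone and Zhang, 2024).

This paper concerns continuous MDPs in which nearby state-action pairs have similar rewards and transitions. In dimension $d$, the optimal regret exponent is $\frac{d+1}{d+2}$ for contextual bandits (Slivkins, 2014) and for episodic RL (Song and Sun, 2019; Sinclair et al., 2019). Without resets, the optimal exponent has been open since Ortner and Ryabko (2012) introduced the problem. We show that it is again $\frac{d+1}{d+2}$.

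**Related work.** Ortner and Ryabko (2012) consider finitely many actions, a known bound on the bias span, and transitions that are Hölder continuous in total variation. They obtain regret $\widetilde O(T^{\frac{2d+1}{2d+2}})$. Qian et al. (2019) reach the same rate with an implementable algorithm. Lakshmanan et al. (2015) improve it when the transitions also have smooth densities. Under ergodicity conditions, Kar and Singh (2025) allow continuous actions and obtain $\widetilde O(T^{1-1/(2d_{\mathcal X}+d_z+3)})$, where $d_{\mathcal X}$ is the dimension of the state space and $d_z$ is a zooming dimension.

The usual methods meet two different obstacles. Optimistic Q-learning needs an effective horizon that grows with $T$, and its known bound is $T^{2/3}$ even in finite MDPs (Wei et al., 2020). Model-based analyses instead pay a second-order term in $S^2A$, including the recent one of Zamir et al. (2026). This term dominates when $S$ is a covering number that grows with $T$, as Domingues et al. (2021) observed in the episodic case. Zhang et al. (2024) remove it for finite episodic MDPs by a union bound over the orders in which visit counts double. Their argument uses independent data at different stages of an episode, and a continuing task has no such stages. For recent results on kernel methods, see Long et al. (2026) and Hu and Simchi-Levi (2026).

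**Contributions.** **(1)** We prove matching upper and lower bounds, up to logarithms, in every dimension and for every Hölder exponent in $(0,1]$. For large $T$ they also match in the span, the Lipschitz constant and the number of actions. **(2)** The same algorithm has regret $\widetilde O(T^{1-1/(d_z+2)})$ without knowing $d_z$. **(3)** Both upper bounds rest on a concentration inequality that is uniform over all *decreasing sequences* of Lipschitz value functions (Lemma 4 and Proposition 3). It pays for the covering number of the state space once per scale, rather than once for each state-action cell.

## 2. Setting

**Notation.** For $w\in\mathbb R^m$, let $\bar w$ be its mean and $\mathrm{sd}(w)^2=\frac1m\sum_i(w_i-\bar w)^2$. We write $W_1$ for the 1-Wasserstein distance and $U_\#\nu$ for the law of a function $U$ under a measure $\nu$. We set $\varepsilon_l=2^{-l}$.

**Markov decision processes.** The state space $\mathcal X$ has a metric $\rho_{\mathcal X}$. The state-action space $\mathcal Z=\mathcal X\times\mathcal A$ has a metric $\rho$ with $\rho((x,a),(x',a'))\ge\rho_{\mathcal X}(x,x')$. At step $t$, the agent sees $x_t$ and picks $a_t$. The pair $(r_t,x_{t+1})$ is then drawn from a law that depends only on $z_t=(x_t,a_t)$. The reward $r_t\in[0,1]$ has mean $r(z_t)$, and $x_{t+1}\sim P(\cdot|z_t)$. We write $PV(z)=\int V\,dP(\cdot|z)$. All sets, functions and tie-breaking rules are assumed measurable.

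**Learning problem.** The agent knows $T\ge2$, the metrics, and constants $H\ge1$ and $L\ge L_0>0$. It does not know $r$ or $P$. Its regret is $\mathcal R(T)=\sum_{t\le T}(g^*-r_t)$, where $g^*\in[0,1]$ is the optimal average reward, or *gain*. Let $\mathcal V$ be the set of $L_0$-Lipschitz functions from $\mathcal X$ to $[0,H]$.

**Assumption 1.** The agent is given nested finite partitions $\mathcal P_0,\mathcal P_1,\dots$ of $\mathcal Z$. Each cell of $\mathcal P_l$ has diameter at most $\varepsilon_l/L$ and contains at most $\kappa$ cells of $\mathcal P_{l+1}$. We write $N_l=|\mathcal P_l|$.

**Assumption 2.** There is a bias function $h^*\in\mathcal V$ with $g^*+h^*(x)=\max_a\{r(x,a)+Ph^*(x,a)\}$ for all $x$.

**Assumption 3.** For all $z,z'\in\mathcal Z$ and $V\in\mathcal V$,
$$|r(z)-r(z')|+|PV(z)-PV(z')|\le L\rho(z,z').$$

The standard models satisfy these assumptions.

**Example 1 (Cubes).** Let $\alpha\in(0,1]$ and $\mathcal X=[0,1]^{d_1}$, $d_1\ge1$, with the metric $\|x-x'\|_\infty^\alpha$. Let $\mathcal A$ be either a set of $A\ge2$ actions at mutual distance 1 (put $d_2=0$), or $[0,1]^{d_2}$, $d_2\ge1$, with the metric $\|a-a'\|_\infty^\alpha$ (put $A=1$). Let $\rho$ be the maximum of the two metrics and $d=(d_1+d_2)/\alpha$. For $L\ge1$, dyadic cubes satisfy Assumption 1 with $\kappa=2^{(d_1+d_2)\lceil1/\alpha\rceil}$ and $N_l\le2^{d_1+d_2}A(L/\varepsilon_l)^d$.

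**Example 2 (Total variation).** In Example 1, for $\lambda\ge1$, let $\mathcal M(\lambda,H)$ be the class of MDPs in which $r$ is $\lambda$-Lipschitz, $P$ is $\lambda$-Lipschitz in total variation, and the optimality equation has a solution of span at most $H$. Assumptions 2 and 3 hold with $L_0=L=\lambda(1+H)$, because $h^*$ is a maximum of $L$-Lipschitz functions. With finitely many actions, this is the model of Ortner and Ryabko (2012).

**Example 3 (Wasserstein).** Suppose that Assumption 2 holds, $r$ is $\lambda_r$-Lipschitz and $P$ is $\lambda_p$-Lipschitz in $W_1$. Then Assumption 3 holds with $L=\max(L_0,\lambda_r+\lambda_pL_0)$. This includes deterministic Lipschitz dynamics.

Let $Q^*=r+Ph^*-g^*$ and $\mathrm{gap}(x,a)=h^*(x)-Q^*(x,a)\ge0$. We use Assumption 3 only through the following lemma.

**Lemma 1.** *The function $Q^*$ is $L$-Lipschitz. If $V\in\mathcal V$ and $U=V-h^*+H$, then*
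$$W_1\big(U_\#P(\cdot|z),\,U_\#P(\cdot|z')\big)\le2L\rho(z,z').$$

## 3. Algorithm

Bisect-RTDP runs in phases. Each phase starts with no data and tries to earn a target gain $g$. Given $\delta\in(0,1)$, set
$$J=\lceil\log_2T\rceil,\qquad K=3J+1,\qquad \iota=\log\big(27T(J+1)^4N_J/\delta\big),$$
$$m_l=\lceil144H\iota\rceil\,4^l,\qquad \psi(n)=6\sqrt{Hn\iota}+13H\iota .$$

### 3.1 Cells and Estimators

A cell $B\in\mathcal P_l$ is *full* once it stores $m_l$ transitions. Each transition is stored in exactly one cell: the cell of lowest level that contains $z_t$ and is not yet full. Cells of different levels count as distinct even when they coincide as sets.

Let $I_B$ be the set of steps stored in a full cell $B\in\mathcal P_l$. For $V\in\mathcal V$, the optimistic backup is
$$\mathcal T_BV=\bar w+\varepsilon_l\sqrt{9+\mathrm{sd}(w)^2/H},\qquad w=\big(r_i+V(x_{i+1})\big)_{i\in I_B}.$$
As in Zhang et al. (2021), the variance bonus is chosen so that the backup is monotone in $V$.

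### 3.2 Target Gain and Optimism

A phase maintains a function $V_t\in\mathcal V$, which is an upper bound on $h^*$ if $g\le g^*$. It performs one backup at the current state and extends the result with a Lipschitz cone. This update is the metric form of real-time dynamic programming (RTDP; Barto et al., 1995; Efroni et al., 2019) due to Domingues et al. (2021).

> **Algorithm 1: Bisect-RTDP** (halts as soon as $T$ actions have been played)
>
> 1. Set $[g_-,g_+]=[0,1]$.
> 2. Repeat $K-1$ times: set $g=(g_-+g_+)/2$ and $\Delta=(g_+-g_-)/4$, and run Phase$(g,\Delta)$. If it rejects, set $g_+=g$. If it accepts, set $g_-=g-\Delta$.
> 3. Run a last phase with $g=g_-$ and without line 5 below. If it rejects, act arbitrarily.

> **Algorithm 2: Phase$(g,\Delta)$**
>
> Empty all cells, set $V_1\equiv H$, and call the current state $x_1$. For $t=1,2,\dots$:
>
> 1. Let $Q_t(z)=\mathcal T_BV_t-g$, where $B$ is the deepest full cell containing $z$. If there is no such cell, let $Q_t(z)=H$.
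> 2. Choose $a_t\in\arg\max_aQ_t(x_t,a)$. If $Q_t(z_t)<0$, **reject** without playing.
> 3. Set $V_{t+1}(x)=\min\{V_t(x),\,Q_t(z_t)+L_0\rho_{\mathcal X}(x,x_t)\}$.
> 4. Play $a_t$, observe $(r_t,x_{t+1})$ and store the transition.
> 5. If $\sum_{s\le t}(r_s-g+\Delta)>\psi(t)$, **accept**.

The maximum in line 2 is over finitely many values. By lines 2 and 3, the functions $V_1\ge V_2\ge\cdots$ all belong to $\mathcal V$. Using a known bound on the span goes back to Bartlett and Tewari (2009). Testing a gain by one-sided value iteration resembles the reduction of mean-payoff games to energy games (Brim et al., 2011).

## 4. Theoretical Guarantees & Discussion

We write $X\lesssim X'$ when $X\le c(\kappa\iota)^cX'$ for a universal constant $c$. Note that $\iota$ is logarithmic in $T$, since $N_J\le\kappa^JN_0$.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, for every $j\le J$ such that $\varepsilon_j\le1/H$,*
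$$\mathcal R(T)\lesssim\varepsilon_jT+\frac{HN_j}{\varepsilon_j}.$$

The proof is outlined in Section 6 and given in Appendices A–C.

**Corollary 1.** *If $N_l\le C(L/\varepsilon_l)^d$ for all $l$ and $T\ge CL^dH^{d+3}$, then with probability at least $1-\delta$,*
$$\mathcal R(T)\lesssim(CHL^d)^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}.$$

**Theorem 2.** *In Example 2, let $H\ge4$, $\lambda\ge6$ and $L=\lambda(1+H)$. There is $c>0$, depending only on $(d_1,d_2,\alpha)$, such that the following holds for all large enough $T$. For every algorithm, some MDP in $\mathcal M(\lambda,H)$ and some initial state give*
$$\mathbb E\,\mathcal R(T)\ge c\,(AHL^d)^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}.$$

The proof is in Appendix E.

**Comparison to the lower bound.** Take $\delta=1/T$. For $\alpha$-Hölder MDPs on $[0,1]^{d_1}$ with $A$ actions, the two results show that the minimax regret for large $T$ is
$$\widetilde\Theta\Big(A^{\frac{\alpha}{d_1+2\alpha}}\ \lambda^{\frac{d_1}{d_1+2\alpha}}\ (HT)^{\frac{d_1+\alpha}{d_1+2\alpha}}\Big).$$

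**Comparison to earlier upper bounds.** For Lipschitz MDPs in dimensions 1, 2 and 3, the exponents of Ortner and Ryabko (2012) and Qian et al. (2019) are $3/4$, $5/6$ and $7/8$. The optimal ones are $2/3$, $3/4$ and $4/5$. In dimension 1, Lakshmanan et al. (2015) approach $2/3$ as the transition densities become infinitely smooth. Corollary 1 attains it without assuming that densities exist.

**Why discretization is not enough.** Suppose that a tabular bound with an $S^2A$ term survived aggregation into $S=\varepsilon^{-d}$ states. Balancing this term against $\varepsilon T$ gives $T^{2d/(2d+1)}$, which is suboptimal for $d>1$. Example 3 has a further difficulty. Two pairs in one cell can have mutually singular transitions, so the aggregated process need not be close to any finite MDP.

**Limitations.** The algorithm needs $H$, $L_0$ and $L$. In Example 3, the Lipschitz continuity of the bias is an assumption in its own right. We prove the optimal dependence on $H$ only for $T\ge CL^dH^{d+3}$. For smaller $T$, Theorem 3 below gives the same rate with an extra factor $\sqrt H$ and an additive term $H^2N_0$.

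## 5. Improving the Bound on Benign Instances

When few pairs are nearly optimal, the dimension of the whole space overstates the difficulty (Slivkins, 2014; Cao and Krishnamurthy, 2020). Let $N_l(\Gamma)$ be the number of cells of $\mathcal P_l$ that contain a pair with gap at most $\Gamma\varepsilon_l$.

**Theorem 3.** *There is a number $\Gamma$, depending only on $(H,\kappa,\iota)$ and satisfying $1\le\Gamma\lesssim\sqrt H$, such that on the event of Theorem 1, for every $j\le J$,*
$$\mathcal R(T)\lesssim H^2N_0+\sqrt H\,\varepsilon_jT+H^{3/2}\sum_{l\le j}\frac{N_l(\Gamma)}{\varepsilon_l}.$$

We say that the *zooming dimension* is at most $d_z$ if $N_l(1)\le C_z2^{ld_z}$ for all $l$. For dyadic cubes, this means that the pairs with gap at most $\varepsilon$ can be covered by $O(\varepsilon^{-d_z})$ balls of radius $\varepsilon$.

**Corollary 2.** *If the zooming dimension is at most $d_z$, then with probability at least $1-\delta$,*
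$$\mathcal R(T)=\widetilde O\big(T^{\frac{d_z+1}{d_z+2}}\big).$$
*The constant depends on $(H,\kappa,C_z,N_0)$, and the power of the logarithm depends on $\kappa$.*

Both proofs are in Appendix D. The algorithm is unchanged and does not use $d_z$. In place of the quantity $2d_{\mathcal X}+d_z+3$ of Kar and Singh (2025), the bound has $d_z+2$.

## 6. Proof Sketch

We analyze one phase. There are only $K=O(\log T)$ of them.

### 6.1 Concentration

The difficult term is the error made when the samples of a cell are used to average $U_t=V_t-h^*+H$, since $U_t$ depends on those samples. Take a net of $\mathcal X$ with $S$ points. A union bound over value functions costs about $S$ in each cell, and hence $SF$ over $F$ cells.

We take one union bound for all cells of a level together. For a threshold $u$, the sets $\{U_t>u\}$ shrink with $t$. On the net, their *entire history* is described by the time at which each point leaves, so there are only $(T+1)^S$ histories. Naming the worst time and the sign of the error in each cell adds a logarithmic cost per cell. The total cost is therefore about $S+F$. Integrating over $u\in[0,2H]$ turns a bound for these sets into a bound for $U_t$.

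This is why the target is held fixed during a phase. Discounted value estimates also decrease, but over a range that grows with the effective horizon. With a fixed target, the range is $H$.

### 6.2 Optimism

If $g\le g^*$, monotonicity of the backup gives $V_t\ge h^*\ge0$, and the phase cannot reject. No policy earns more than $ng^*+\psi(n)$ in $n$ steps, so acceptance implies $g^*>g-\Delta$. The search interval thus always contains $g^*$.

### 6.3 Bounding the Regret

Until it rejects, a phase earns the target $g$ up to its estimation errors, whether or not $g\le g^*$. Until it accepts, it earns at most about $g-\Delta$ per step. Hence $n\Delta$, and with it $n|g^*-g|$, is bounded by the estimation errors. A total-variance argument bounds these errors with the right power of $H$.

## 7. Conclusion

Learning a Lipschitz MDP with a Lipschitz bias has the same regret exponent with and without resets. The proof combines a fixed target gain, which keeps the value estimates decreasing in a bounded range, with a count of the histories of their level sets. Two questions remain open. One is whether the same rate is possible without knowing $H$. The other is whether it is possible when only $Q^*$ is Lipschitz, which suffices in episodic problems.

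## References

- Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- Bartlett, P. and Tewari, A. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.
- Barto, A., Bradtke, S., and Singh, S. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 1995.
- Boone, V. and Zhang, Z. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*, 2024.
- Brim, L., Chaloupka, J., Doyen, L., Gentilini, R., and Raskin, J.-F. Faster algorithms for mean-payoff games. *Formal Methods in System Design*, 2011.
- Cao, T. and Krishnamurthy, A. Provably adaptive reinforcement learning in metric spaces. *NeurIPS*, 2020.
- Domingues, O. D., Ménard, P., Pirotta, M., Kaufmann, E., and Valko, M. Kernel-based reinforcement learning: A finite-time analysis. *ICML*, 2021.
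- Efroni, Y., Merlis, N., Ghavamzadeh, M., and Mannor, S. Tight regret bounds for model-based reinforcement learning with greedy policies. *NeurIPS*, 2019.
- Hu, H. and Simchi-Levi, D. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
- Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- Kar, A. and Singh, R. Provably adaptive average reward reinforcement learning for metric spaces. *UAI*, 2025.
- Lakshmanan, K., Ortner, R., and Ryabko, D. Improved regret bounds for undiscounted continuous reinforcement learning. *ICML*, 2015.
- Long, K., Li, Y., and Wu, X. Improved model-based reinforcement learning with smooth kernels. arXiv:2605.07218, 2026.
- Ortner, R. and Ryabko, D. Online regret bounds for undiscounted continuous reinforcement learning. *NeurIPS*, 2012.
- Qian, J., Fruit, R., Pirotta, M., and Lazaric, A. Exploration bonus for regret minimization in discrete and continuous average reward MDPs. *NeurIPS*, 2019.
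- Sinclair, S., Banerjee, S., and Yu, C. L. Adaptive discretization for episodic reinforcement learning in metric spaces. *POMACS*, 2019.
- Slivkins, A. Contextual bandits with similarity information. *JMLR*, 2014.
- Song, Z. and Sun, W. Efficient model-free reinforcement learning in metric spaces. Preprint, 2019.
- Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., Sharma, H., and Jain, R. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. *ICML*, 2020.
- Zamir, G., Zurek, M., and Chen, Y. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
- Zhang, Z. and Ji, X. Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*, 2019.
- Zhang, Z., Ji, X., and Du, S. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
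- Zhang, Z., Chen, Y., Lee, J., and Du, S. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.
- Zimmert, J. and Seldin, Y. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A. Notation and Preliminaries

### A.1 Notation

In Appendices A–D, we fix one phase and condition on everything that precedes it. Its played steps are $t=1,\dots,n$, where $n\le T$ is random. The symbols $\mathbb E_t$ and $\mathrm{Var}_t$ condition on everything known just before $(r_t,x_{t+1})$ is drawn. This includes whether step $t$ is played and which cell will store it. All processes are frozen when the phase ends.

Define
$$\xi_t=r_t+h^*(x_{t+1})-g^*-Q^*(z_t),\qquad U_t=V_t-h^*+H,\qquad v_t=\mathrm{Var}_t\big(U_t(x_{t+1})\big).$$
Then $\mathbb E_t\xi_t=0$, $|\xi_t|\le2H$, $0\le U_t\le2H$ and $v_t\le H^2$.

For a full cell $B\in\mathcal P_l$, let $\bar\xi_B$ and $s_B\le2H$ be the mean and standard deviation of $(\xi_i)_{i\in I_B}$, and let
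$$\widehat P_B=\frac1{m_l}\sum_{i\in I_B}\delta_{x_{i+1}},\qquad \bar P_B=\frac1{m_l}\sum_{i\in I_B}P(\cdot|z_i).$$
Let $F_l$ be the number of full cells of level $l$ at the end of the phase. Full cells have $m_l\le T$, and hence $l\le J$.

Call step $t$ *initial* if no full cell contains $z_t$. There are at most $m_0N_0$ initial steps. For any other step, let $B_t$ be the deepest full cell containing $z_t$, let $l_t$ be its level, and set
$$\eta_t=\varepsilon_{l_t},\qquad e_t=W_1\big((U_t)_\#\widehat P_{B_t},\ (U_t)_\#P(\cdot|z_t)\big).$$
Sums involving $B_t$, $\eta_t$ or $e_t$ range over non-initial steps. A step with $B_t=B\in\mathcal P_l$ is stored in a child of $B$, so
$$|\{t:B_t=B\}|\le\kappa m_{l+1}=4\kappa m_l.\tag{1}$$

### A.2 Preliminaries

**Nets.** Choose one pair with zero gap from each cell of $\mathcal P_j$ that contains one. Let $\mathcal N_j$ be the set of their states and $S_j=|\mathcal N_j|$, so that $1\le S_j\le N_j(0)\le N_j$. Every state has an action with zero gap. Hence there is a deterministic map $\pi_j:\mathcal X\to\mathcal N_j$ with $\rho_{\mathcal X}(x,\pi_jx)\le\varepsilon_j/L$, and
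$$|V(x)-V(\pi_jx)|\le\varepsilon_j\qquad\text{for all }V\in\mathcal V.\tag{2}$$

We use the two standard formulas for $W_1$ on the real line:
$$W_1(\nu,\nu')=\int\big|\nu((u,\infty))-\nu'((u,\infty))\big|\,du=\sup_{\phi\ 1\text{-Lipschitz}}\int\phi\,d(\nu-\nu').$$

*Proof of Lemma 1.* The first claim is Assumption 3 with $V=h^*$. If $\phi$ is 1-Lipschitz, then $\phi\circ U$ is $2L_0$-Lipschitz with span at most $2H$. Thus $(\phi\circ U-\inf\phi\circ U)/2\in\mathcal V$. Apply Assumption 3 and take the supremum over $\phi$. ∎

The next two lemmas are standard. The second is a form of the total-variance argument (Azar et al., 2017; Zhang et al., 2021).

**Lemma 2.** *Let $(\zeta_t)$ be martingale differences with $|\zeta_t|\le\omega$, and let $y,\mu>0$. Each of the following holds for all $k$ simultaneously, with probability at least $1-e^{-y}$.*

*(a) If $\mu\le1/\omega$, then $\sum_{t\le k}\zeta_t\le\mu\sum_{t\le k}\mathbb E_t\zeta_t^2+y/\mu$.*

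*(b) If $\mu\le1/(2\omega)$, then $\sum_{t\le k}\zeta_t\le\mu\sum_{t\le k}\zeta_t^2+y/\mu$.*

*Proof.* We have $e^u\le1+u+u^2$ for $u\le1$, and $e^{u-u^2}\le1+u$ for $u\ge-1/2$. Hence $\exp\sum_t(\mu\zeta_t-\mu^2\mathbb E_t\zeta_t^2)$ and $\exp\sum_t(\mu\zeta_t-\mu^2\zeta_t^2)$ are supermartingales in the respective cases. Apply Ville's inequality. ∎

**Lemma 3.** *Let $(Y_t)$ be an adapted sequence in $[0,\omega]$. With probability at least $1-e^{-\iota}$, for all $k$,*
$$\sum_{t\le k}\mathrm{Var}_t(Y_{t+1})\le4\omega\sum_{t\le k}(Y_t-\mathbb E_tY_{t+1})_++18\omega^2\iota.$$

*Proof.* The left side equals
$$\sum_{t\le k}\big(\mathbb E_tY_{t+1}^2-Y_{t+1}^2\big)+\big(Y_{k+1}^2-Y_1^2\big)+\sum_{t\le k}\big(Y_t^2-(\mathbb E_tY_{t+1})^2\big).$$
We have $\mathrm{Var}_t(Y_{t+1}^2)\le4\omega^2\mathrm{Var}_t(Y_{t+1})$. So Lemma 2(a) with $\mu=1/(8\omega^2)$ bounds the first term by $\frac12\sum_t\mathrm{Var}_t(Y_{t+1})+8\omega^2\iota$. The second term is at most $\omega^2$, and the third is at most $2\omega\sum_t(Y_t-\mathbb E_tY_{t+1})_+$. Rearranging gives the claim. ∎

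## B. Concentration

### B.1 Fluctuations along the trajectory

**Proposition 1.** *With probability at least $1-(2T+2)e^{-\iota}$, for all $k\le n$,*
$$\Big|\sum_{t\le k}(g^*-r_t)-\sum_{t\le k}\mathrm{gap}(z_t)\Big|\le\psi(k),\qquad\sum_{t\le k}\xi_t^2\le18Hk+76H^2\iota.$$

*Proof.* Apply Lemma 3 to the sequence $H-h^*(x_t)$. Its expected one-step decrease is $g^*-r(z_t)-\mathrm{gap}(z_t)\le1$. Since $\mathbb E_t\xi_t^2\le\frac12+2\mathrm{Var}_t(h^*(x_{t+1}))$, we get
$$\sum_{t\le k}\mathbb E_t\xi_t^2\le9Hk+36H^2\iota.$$
For each $k\le T$, apply Lemma 2(a) to $\pm\xi_t$ with $\mu^2=\iota/(9Hk+36H^2\iota)$. This gives $|\sum_{t\le k}\xi_t|\le6\sqrt{Hk\iota}+12H\iota$. The first claim follows by summing the identity
$$g^*-r_t=\mathrm{gap}(z_t)+h^*(x_{t+1})-h^*(x_t)-\xi_t.$$
For the second claim, apply Lemma 2(a) to $\xi_t^2-\mathbb E_t\xi_t^2$ with $\mu=1/(4H^2)$. It gives $\sum_t\xi_t^2\le2\sum_t\mathbb E_t\xi_t^2+4H^2\iota$. ∎

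### B.2 Confidence intervals in a cell

**Proposition 2.** *With probability at least $1-2(J+1)^2N_Je^{-\iota}$, every full cell $B$, of any level $l$, satisfies*
$$|\bar\xi_B|\le\tfrac12\varepsilon_l\big(1+s_B/\sqrt H\big).$$

*Proof.* Apply Lemma 2(b) to $\pm\xi_t\mathbb 1\{t\text{ is stored in }B\}$, for each cell of level at most $J$ and each $\mu\in\{2^{-i}/(4H):0\le i\le J\}$. For a full cell, this gives
$$|\bar\xi_B|\le\mu(s_B^2+\bar\xi_B^2)+\frac{\iota}{\mu m_l}.$$
Since $\mu|\bar\xi_B|\le1/2$, we obtain $|\bar\xi_B|\le2\mu s_B^2+2\iota/(\mu m_l)$.

Let $\mu^*=\sqrt{\iota/m_l}/s_B$, which is at least $1/(2H\sqrt T)$ and may be infinite. Take the largest grid value $\mu\le\mu^*$. Either $\mu>\mu^*/2$ or $\mu=1/(4H)$. In both cases,
$$|\bar\xi_B|\le6s_B\sqrt{\iota/m_l}+8H\iota/m_l.$$
The claim follows from $m_l\ge144H\iota/\varepsilon_l^2$. ∎

### B.3 A bound uniform over decreasing sequences

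A *$j$-chain* is a sequence $C_1\supseteq\dots\supseteq C_T$ of subsets of $\mathcal X$, each of which is a union of fibers of $\pi_j$. A chain is determined by the number of its sets that contain each fiber. So there are at most $(T+1)^{S_j}$ of them. For a full cell $B$ and a set $C\subseteq\mathcal X$, let
$$\Phi_B^\mu(C)=|\widehat P_B(C)-\bar P_B(C)|-\mu\,\bar P_B(C)\big(1-\bar P_B(C)\big).$$

**Lemma 4.** *With probability at least $1-(J+1)^3e^{-\iota}$, for all $j,l\le J$, all $\mu\in\{2^{-i}:0\le i\le J\}$ and all $j$-chains,*
$$\sum_{B\in\mathcal P_l\ \mathrm{full}}m_l\max_{\tau\le T}\big(\Phi_B^\mu(C_\tau)\big)_+\le\frac{2(S_j+F_l)\iota}{\mu}.$$

*Proof.* Fix $(j,l,\mu)$. A *configuration of size $k\ge1$* consists of a $j$-chain, a set $\mathcal B$ of $k$ cells of $\mathcal P_l$, and a time $\tau_B\le T$ and sign $\sigma_B$ for each $B\in\mathcal B$. Since $e^\iota\ge4TN_J$, the number of such configurations is at most
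$$(T+1)^{S_j}(2TN_l)^k\le2^{-k}e^{(S_j+k)\iota}.$$

Fix a configuration. If step $t$ is stored in some $B\in\mathcal B$, let
$$p_t=P(C_{\tau_B}|z_t),\qquad\zeta_t=\sigma_B\big(\mathbb 1\{x_{t+1}\in C_{\tau_B}\}-p_t\big).$$
Otherwise let $\zeta_t=0$. These are martingale differences bounded by 1, because the configuration is deterministic and the storing cell is known before $x_{t+1}$ is drawn. Apply Lemma 2(a) with $y=(S_j+k+1)\iota$. The failure probability, summed over all configurations, is at most $\sum_{k\ge1}2^{-k}e^{-\iota}=e^{-\iota}$.

For a full cell $B\in\mathcal B$, concavity gives
$$\sum_{t\in I_B}p_t(1-p_t)\le m_l\bar P_B(C_{\tau_B})\big(1-\bar P_B(C_{\tau_B})\big).$$
Now take any chain. Let $\mathcal B$ consist of the full cells of level $l$ for which $\max_\tau\Phi_B^\mu(C_\tau)>0$. If $\mathcal B$ is empty, there is nothing to prove. Otherwise, let $\tau_B$ attain the maximum and let $\sigma_B$ be the sign of $(\widehat P_B-\bar P_B)(C_{\tau_B})$. At the end of the phase, the inequality for this configuration gives
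$$\sum_{B\in\mathcal B}m_l\Phi_B^\mu(C_{\tau_B})\le\frac{(S_j+|\mathcal B|+1)\iota}{\mu}\le\frac{2(S_j+F_l)\iota}{\mu}.$$
A union bound over $(j,l,\mu)$ completes the proof. ∎

**Proposition 3.** *On the event of Lemma 4, for all $j,l\le J$ and all $\mu\in(0,1]$,*
$$\sum_{t:\,l_t=l}e_t\le\sum_{t:\,l_t=l}\big(6\varepsilon_j+4\varepsilon_l+\mu\sqrt{v_t}\big)+\frac{32\kappa H(S_j+F_l)\iota}{\mu}.$$

*Proof.* First let $\mu$ belong to the grid of Lemma 4. Put $\widetilde U_t=U_t\circ\pi_j$, so that $|\widetilde U_t-U_t|\le2\varepsilon_j$ by (2). For each $u\in[0,2H]$, the sets $C_t^u=\{\widetilde U_t>u\}$, kept constant after the phase ends, form a $j$-chain. By (1) and Lemma 4,
$$\sum_{t:\,l_t=l}\Phi_{B_t}^\mu(C_t^u)\le\frac{8\kappa(S_j+F_l)\iota}{\mu}.$$
Integrating over $u$ gives
$$\sum_{t:\,l_t=l}W_1\big((\widetilde U_t)_\#\widehat P_{B_t},(\widetilde U_t)_\#\bar P_{B_t}\big)\le\mu\sum_{t:\,l_t=l}\gamma\big((\widetilde U_t)_\#\bar P_{B_t}\big)+\frac{16\kappa H(S_j+F_l)\iota}{\mu},\tag{3}$$
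where $\gamma(\nu)=\int\nu((u,\infty))\,\nu((-\infty,u])\,du$.

The map $\gamma$ is 1-Lipschitz for $W_1$, because $p\mapsto p(1-p)$ is 1-Lipschitz on $[0,1]$. Also $\gamma(\nu)=\frac12\mathbb E|X-X'|\le\sqrt{\mathrm{Var}(X)}$ for independent $X,X'\sim\nu$.

The pair $z_t$ and all pairs stored in $B_t$ lie in $B_t$. Lemma 1 therefore gives
$$W_1\big((\widetilde U_t)_\#\bar P_{B_t},(U_t)_\#P(\cdot|z_t)\big)\le2\varepsilon_j+2\varepsilon_l.$$
So each $\gamma$ term in (3) is at most $\sqrt{v_t}+2\varepsilon_j+2\varepsilon_l$. By the triangle inequality, $e_t$ exceeds the corresponding term on the left of (3) by at most $4\varepsilon_j+2\varepsilon_l$. This proves the claim on the grid, with 16 in place of 32.

For any other $\mu\ge2^{-J}$, round down to the grid. For $\mu<2^{-J}\le1/T$, the claim follows from $e_t\le2H$. ∎

### B.4 Good event

Set $V_0=V_1$, $U_0=U_1$ and $Y_t=U_{t-1}(x_t)\in[0,2H]$. Then $\mathbb E_tY_{t+1}=PU_t(z_t)$ and $\mathrm{Var}_t(Y_{t+1})=v_t$. Let $\Sigma=\sum_{t\le n}v_t$. By Lemmas 3 and 2(a), with probability at least $1-2e^{-\iota}$,
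$$\Sigma\le8H\sum_{t\le n}(Y_t-\mathbb E_tY_{t+1})_++72H^2\iota,\qquad\sum_{t\le n}(\mathbb E_tY_{t+1}-Y_{t+1})\le\frac{\Sigma}{32H}+32H\iota.\tag{4}$$

Let $\mathcal G$ be the event that (4) and the conclusions of Proposition 1, Proposition 2 and Lemma 4 hold in every phase. Each phase fails with conditional probability at most $9T(J+1)^3N_Je^{-\iota}$, and $K\le3(J+1)$. Hence $\mathbb P(\mathcal G)\ge1-\delta$. Appendices C and D work on $\mathcal G$.

## C. Optimism and Regret Bound

**Proposition 4 (Optimism).** *A phase with $g\le g^*$ has $V_t\ge h^*$ for all $t$ and never rejects. The interval $[g_-,g_+]$ always contains $g^*$. In the last phase, $0\le g^*-g\le1/T$. In every other phase, $|g^*-g|\le2\Delta$.*

*Proof.* On $[0,2H]^{m_l}$, the derivative of $\bar w+\varepsilon_l\sqrt{9+\mathrm{sd}(w)^2/H}$ with respect to $w_i$ is
$$\frac1{m_l}\Big(1+\frac{\varepsilon_l(w_i-\bar w)}{H\sqrt{9+\mathrm{sd}(w)^2/H}}\Big)\ge\frac1{3m_l}.$$
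So $\mathcal T_B$ is monotone on $\mathcal V$.

Let $B\in\mathcal P_l$ be full and $z\in B$. For $V=h^*$ we have $w_i=\xi_i+g^*+Q^*(z_i)$. Since $Q^*$ varies by at most $\varepsilon_l\le1$ on $B$, we have $s_B\le\mathrm{sd}(w)+1$. Proposition 2 then gives
$$\bar w\ge g^*+Q^*(z)-\varepsilon_l\Big(2+\frac{\mathrm{sd}(w)}{2\sqrt H}\Big).$$
By Cauchy–Schwarz, $2+y/2\le\sqrt{9+y^2}$ for all $y$. Hence $\mathcal T_Bh^*\ge g^*+Q^*(z)$.

Suppose that $g\le g^*$ and $V_t\ge h^*$. The latter holds for $t=1$. Then $Q_t\ge Q^*$ everywhere, including where $Q_t=H$. Thus $Q_t(z_t)\ge h^*(x_t)\ge0$, and the phase does not reject. Since $h^*$ is $L_0$-Lipschitz, $V_{t+1}\ge h^*$. This proves the first claim by induction.

A rejection therefore implies $g^*<g$. By Proposition 1, $\sum_{s\le t}(r_s-g^*)\le\psi(t)$, so an acceptance implies $g^*>g-\Delta$. In either case the new interval contains $g^*$, and its length is at most $3/4$ of the old one. Finally, $(3/4)^{3J}\le1/T$. ∎

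Define $f_t=(V_{t-1}-V_{t+1})(x_t)\ge0$. Let $b_t=2H$ for initial steps, and otherwise let
$$b_t=\eta_t\Big(7+\frac{2s_{B_t}}{\sqrt H}+\sqrt{\frac{v_t}{H}}\Big)+2e_t.$$

**Proposition 5 (One step).** *For every $t\le n$,*
$$\mathrm{gap}(z_t)+Y_t-\mathbb E_tY_{t+1}\le g^*-g+b_t+f_t.\tag{5}$$
*Moreover, for every $j$,*
$$\sum_{t\le n}f_t\le2HS_j+2\varepsilon_jn.\tag{6}$$

*Proof.* We first show that
$$Q_t(z_t)\le Q^*(z_t)+g^*-g+PU_t(z_t)-H+b_t.\tag{7}$$
For an initial step, the right side equals $r(z_t)+PV_t(z_t)-g+2H\ge H=Q_t(z_t)$.

For any other step, the entries of the backup are
$$w_i=\xi_i+g^*+Q^*(z_i)+U_t(x_{i+1})-H,\qquad i\in I_{B_t}.$$
By Proposition 2, Lemma 1 and the definition of $e_t$,
$$\bar w\le g^*+Q^*(z_t)+PU_t(z_t)-H+e_t+\eta_t\Big(\frac32+\frac{s_{B_t}}{2\sqrt H}\Big).$$
The map $y\mapsto(y-PU_t(z_t))^2$ is $4H$-Lipschitz on $[0,2H]$. So the variance of $U_t$ under $\widehat P_{B_t}$ is at most $v_t+4He_t$. Since $\mathrm{sd}$ is a seminorm,
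$$\mathrm{sd}(w)\le s_{B_t}+1+\sqrt{v_t}+2\sqrt{He_t}.$$
The bonus is thus at most $\eta_t\big(4+s_{B_t}/\sqrt H+\sqrt{v_t/H}\big)+2\eta_t\sqrt{e_t}$, and $2\eta_t\sqrt{e_t}\le\eta_t+e_t$. Adding these bounds proves (7).

Line 3 of Algorithm 2 gives $V_{t+1}(x_t)\le Q_t(z_t)$. Hence $Y_t\le Q_t(z_t)+f_t-h^*(x_t)+H$, which together with (7) gives (5).

For (6), we use the telescoping argument of Efroni et al. (2019) in the form given by Domingues et al. (2021). By (2) and monotonicity,
$$f_t\le\sum_{x\in\mathcal N_j}(V_{t-1}-V_{t+1})(x)+2\varepsilon_j.$$
For each $x\in\mathcal N_j$, the sum over $t$ is at most $2H$. ∎

Write $\psi=\psi(n)$ and
$$R=\sum_{t\le n}(g^*-r_t),\qquad G=\sum_{t\le n}\mathrm{gap}(z_t),\qquad E=\sum_{t\le n}(b_t+f_t),\qquad X=E+\psi.$$

**Proposition 6 (One phase).** *We have $R\le G+\psi\le cX$ and $\Sigma\le cHX$ for a universal constant $c$.*

*Proof.* Let $D=n|g^*-g|$. By (4) and (5),
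$$\Sigma\le8H(D+E)+72H^2\iota.\tag{8}$$
The martingale sum in (4) is therefore at most $(D+E)/4+35H\iota$. Sum (5) and use $Y_{n+1}-Y_1\le2H$ to get
$$G\le n(g^*-g)+\tfrac14D+\tfrac54E+3\psi.\tag{9}$$
Proposition 1 gives $R\le G+\psi$. Hence
$$\sum_{t\le n}(g-r_t)=R-n(g^*-g)\le\tfrac14D+\tfrac54E+4\psi.$$

In the last phase, $D\le1$. Any other phase did not accept before step $n$, so $\sum_{t\le n}(r_t-g+\Delta)\le\psi+2$. By Proposition 4,
$$\tfrac12D\le n\Delta\le\tfrac14D+\tfrac54E+6\psi.$$
In both cases $D\le5E+24\psi$. Substituting this into (8) and (9) proves the claim. ∎

### C.1 Proof of Theorem 1

Let $\varepsilon=\varepsilon_j\le1/H$ and $\Theta=\varepsilon n+HN_j/\varepsilon$. We show that $X\lesssim\Theta$.

The initial steps contribute at most $2Hm_0N_0\lesssim H^2N_0\le\Theta$. By (6) and the AM–GM inequality, $\sum_tf_t+\psi\lesssim\Theta$.

Let $F=\sum_lF_l$. Each full cell of level greater than $j$ stores at least $H/\varepsilon^2$ transitions. Hence $F\le(j+1)N_j+n\varepsilon^2/H$, and so $HF\lesssim\varepsilon\Theta$. By (1) and Proposition 1,
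$$\sum_t\eta_t^2\le4\kappa m_0F\lesssim\varepsilon\Theta,\qquad\sum_ts_{B_t}^2\le4\kappa\sum_{t\le n}\xi_t^2\lesssim H(n+H).$$
We also have $\varepsilon(n+H)\le\Theta$ and $\Sigma\lesssim HX$. Cauchy–Schwarz then gives
$$\sum_t\eta_t\Big(7+\frac{2s_{B_t}}{\sqrt H}\Big)\lesssim\sqrt{\varepsilon\Theta(n+H)}\le\Theta,\qquad\sum_t\eta_t\sqrt{\frac{v_t}H}\lesssim\sqrt{\Theta X}.$$

Finally, apply Proposition 3 with $\mu=\varepsilon$ and sum over the levels:
$$\sum_te_t\lesssim\varepsilon n+\sum_t\eta_t+\varepsilon\sqrt{n\Sigma}+\frac{H(N_j+F)}{\varepsilon}\lesssim\Theta+\sqrt{(\varepsilon n)(\varepsilon H)X}\le\Theta+\sqrt{\Theta X}.$$

Altogether $X\lesssim\Theta+\sqrt{\Theta X}$, which implies $X\lesssim\Theta$. Proposition 6 gives $R\lesssim\Theta$. The last phase never rejects, so the phases cover all $T$ steps. Summing over the $K\lesssim1$ phases proves the theorem. ∎

### C.2 Proof of Corollary 1

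Let $\varepsilon=(CHL^d/T)^{1/(d+2)}$. The condition on $T$ gives $\varepsilon\le1/H$. Since $CL^d\ge N_0\ge1$, we also have $\varepsilon\ge T^{-1/2}$. Apply Theorem 1 with $j=\lceil\log_2(1/\varepsilon)\rceil\le J$. ∎

## D. Instance-Dependent Bound

### D.1 Proof of Theorem 3

Fix $j\le J$, and let $n_l$ be the number of steps with $l_t=l$. Since $s_B\le2H$ and $v_t\le H^2$, non-initial steps satisfy $b_t\le12\sqrt H\eta_t+2e_t$. Apply Proposition 3 with the net of level $i=\min(l,j)$ and with $\mu=\varepsilon_i/\sqrt H$. This gives
$$\sum_{t:\,l_t=l}b_t\lesssim\sqrt H\,\varepsilon_in_l+\frac{H^{3/2}(S_i+F_l)}{\varepsilon_i}.$$
We simplify the right side using $m_l\ge H/\varepsilon_l^2$.

- For $l\le j$, (1) gives $n_l\le4\kappa m_lF_l$. The right side is then $\lesssim\sqrt H\,\varepsilon_lm_l(S_l+F_l)$.
- For $l>j$, we have $n_l\le n$ and $F_l\le n/m_j$. The right side is then $\lesssim\sqrt H(\varepsilon_jn+\varepsilon_jm_jS_j)$.

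Also $\sum_tf_t+\psi\lesssim\varepsilon_jn+\varepsilon_jm_jS_j$, and the initial steps contribute $\lesssim H^2N_0$. By Proposition 6, there is a universal $c\ge1$ such that, with $\Gamma=c(\kappa\iota)^c\sqrt H$,
$$G+\psi\le\frac\Gamma2\Big(H^{3/2}N_0+\varepsilon_jn+\sum_{l\le j}\varepsilon_lm_l(S_l+F_l)\Big).\tag{10}$$

We finish with a self-bounding step of the kind used for bandits by Zimmert and Seldin (2021). Consider a full cell of level $l$ that is not counted in $N_l(\Gamma)$. Its stored steps contribute more than $\Gamma\varepsilon_lm_l$ to $G$. Different cells store different steps. So all such cells together contribute at most $G/2$ to the right side of (10), and this can be moved to the left.

At most $N_l(\Gamma)$ full cells remain at level $l$, and $S_l\le N_l(\Gamma)$. Therefore
$$R\le G+\psi\le\Gamma\Big(H^{3/2}N_0+\varepsilon_jn+2\sum_{l\le j}\varepsilon_lm_lN_l(\Gamma)\Big).$$
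Use $\varepsilon_lm_l\lesssim H/\varepsilon_l$ and sum over the phases. ∎

### D.2 Proof of Corollary 2

Let $k=\lceil\log_2\Gamma\rceil$. For $l\ge k$, every cell counted in $N_l(\Gamma)$ has an ancestor counted in $N_{l-k}(1)$. For $l<k$, we have $N_l\le\kappa^kN_0$. Hence, for all $l$,
$$N_l(\Gamma)\le\kappa^k(C_z+N_0)2^{ld_z},\qquad\kappa^k\le\kappa\,\Gamma^{\log_2\kappa}.$$
Apply Theorem 3 with $j=\lceil(\log_2T)/(d_z+2)\rceil$. ∎

## E. Lower Bound

We prove Theorem 2 by combining the two-state construction of Jaksch et al. (2010) with the bump functions used for Lipschitz bandits (Slivkins, 2014).

**Instances.** Let $p=1/H\le1/4$, and for small $\epsilon\in(0,1]$ let $\sigma=2p\epsilon/\lambda$. Then $2\epsilon/L\le\sigma\le4\epsilon/L$. Regular grids provide $2\sigma$-separated states $u_1,\dots,u_S$ with first coordinate at most $1/3$, and $2\sigma$-separated actions $\bar a_1,\dots,\bar a_M$, such that
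$$M\ge2,\qquad SM\ge c'A(L/\epsilon)^d,\qquad S\le c''(L/\epsilon)^d.$$
Here $c'$ and $c''$ depend only on $(d_1,d_2,\alpha)$. Choose $\epsilon=(c'AHL^d/T)^{1/(d+2)}$. Then $\epsilon^2T\le HSM$. For large $T$, the value $\epsilon$ is small enough and $T\ge32S$.

Let $\chi(x)=\min\{1,(3x^{(1)}-1)_+\}$, where $x^{(1)}$ is the first coordinate, and let $\bar x=(1,\dots,1)$. For $\theta\in\{1,\dots,M\}^S$, set
$$q_\theta(x,a)=p+(1-2p)\chi(x)+\max_{i\le S}\Big(p\epsilon-\frac\lambda2\rho\big((x,a),(u_i,\bar a_{\theta_i})\big)\Big)_+\in[0,1].$$
The reward is $\chi(x)$. The next state is $\bar x$ with probability $q_\theta(x,a)$, and is otherwise uniform on $\mathcal U=\{u_1,\dots,u_S\}$. The initial state is $u_1$.

The reward is 3-Lipschitz, and the transitions are Lipschitz in total variation with constant $3+\lambda/2\le\lambda$. Each bump has radius $\sigma$. So only bump $i$ is active at $u_i$, and none is active at $\bar x$.

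**Bias.** Put $\beta=H/(2+\epsilon)$, $g^*=\beta p(1+\epsilon)$ and
$$h^*(x)=\chi(x)+\beta\max_aq_\theta(x,a)\in[0,H].$$
Then $h^*(u_i)=g^*$ and $h^*(\bar x)=g^*+\beta$. Hence $r+Ph^*=\chi+g^*+\beta q_\theta$, so the optimality equation holds and the MDP belongs to $\mathcal M(\lambda,H)$.

Let $O_k$ be the open ball of radius $\sigma$ around $\bar a_k$. These balls are disjoint. Call a visit to $u_i$ a *mistake* if its action lies outside $O_{\theta_i}$. Each mistake has gap $\beta p\epsilon\ge\epsilon/3$. The identity in the proof of Proposition 1 gives
$$\mathbb E\,\mathcal R(T)\ge\frac\epsilon3\,\mathbb E[\text{number of mistakes up to time }T]-H.\tag{11}$$

**Counting mistakes.** Let $m=\lfloor T/(32S)\rfloor\ge T/(64S)$, and let the algorithm continue arbitrarily after time $T$. From any state in $\mathcal U$, the next visit to $\mathcal U$ takes at most $1+(1+\epsilon)\le3$ steps in expectation. Its location is uniform, independently of the past. So the $m$-th visit to $u_i$ has expected time at most $1+3Sm\le T/8$. By Markov's inequality, it occurs after time $T$ with probability at most $1/8$.

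Fix $i$ and all coordinates of $\theta$ except the $i$-th. Let $\mathbb P_k$ be the law of the history up to and including the $m$-th transition from $u_i$ when $\theta_i=k$. Let $\mathbb P_0$ be that law when bump $i$ is removed. Let $\nu_k$ count the first $m$ visits to $u_i$ whose action lies in $O_k$, so that $\sum_k\nu_k\le m$.

For $0\le y\le p\epsilon$, the Kullback–Leibler divergence of Bernoulli$(p)$ from Bernoulli$(p+y)$ is at most $y^2/((p+y)(1-p-y))\le2p\epsilon^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le2p\epsilon^2\,\mathbb E_{\mathbb P_0}\nu_k$. By the inequalities of Pinsker and Jensen,
$$\frac1M\sum_{k=1}^M\mathbb E_{\mathbb P_k}\nu_k\le\frac mM+m\sqrt{\frac{p\epsilon^2m}{M}}\le\frac{3m}4,$$
where we used $M\ge2$ and $p\epsilon^2m/M\le1/32$.

For uniformly random $\theta$, the first $m$ visits to $u_i$ therefore include at least $m/4$ mistakes in expectation. At most $m/8$ of these, in expectation, occur after time $T$. Summing over $i$ and using (11), some $\theta$ satisfies
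$$\mathbb E\,\mathcal R(T)\ge\frac{\epsilon Sm}{24}-H\ge\frac{\epsilon T}{1536}-H.$$
For large $T$, this is at least $\epsilon T/3072$, which proves Theorem 2. ∎
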